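# Diffusion Posterior Sampling is Intractable up to Channel Capacity, Even with Pointwise Accurate Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Jalal, Parulekar, Price and Xun showed that if one-way functions exist, then sampling from $p(x\mid y)$, for $y=Ax+\mathcal N(0,\beta^2I_m)$, can be intractable although a diffusion model samples $p(x)$ quickly. Their instance has one particular matrix, vanishing noise, and scores that are accurate only on average.

We remove these three restrictions under the same assumption. Hardness holds for *every* efficiently computable $A\in\mathbb R^{m\times d}$ with $m\le d/2$, as soon as the capacity $K=\frac12\log\det(I+AA^\top/\beta^2)$ is $d^{\Omega(1)}$. For inpainting this allows noise $\beta=m^{0.49}$, while $\beta=m^{0.5}$ is easy. The denoiser of the hard prior can be computed in polynomial time to error $2^{-d^{\Omega(1)}}$ at *every* point and *every* smoothing level.

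We also determine the running time, for scores that are accurate on average and, when $K(m+K)\ll d$, for scores that are accurate pointwise. Let $\log d\ll K\le d$. If exponentially hard one-way functions exist, the worst-case time is $e^{\Theta(K)}$. If some function is essentially as hard to invert as exhaustive search, and $m,K\ll d$, then the worst-case time for error $\delta$ is $\det(I+AA^\top/(\delta\beta^2))^{1/2\pm\varepsilon}$ for every $\varepsilon>0$.

## 1 Introduction

A diffusion model represents a distribution $p$ on $\mathbb R^d$ through its smoothed scores $s_\sigma=\nabla\log p^\sigma$, where $p^\sigma=p*\mathcal N(0,\sigma^2I)$. Approximations to these scores suffice to sample from $p$ in polynomial time. In inpainting, deblurring or MRI one wants more: a sample from the posterior $p(x\mid y)$, given $y=Ax+\mathcal N(0,\beta^2I_m)$.

Gupta, Jalal, Parulekar, Price and Xun [GJP+24] proved that no polynomial-time algorithm does this in general, provided one-way functions exist. Their theorem leaves an algorithm designer three hopes.

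The first is better scores. Their networks are accurate in $L^2(p^\sigma)$, and their instance depends on this. When their one-way function is injective, a single accurate score evaluation at an atypical point inverts it (Section 3). So the obstacle might only be the behavior of learned scores away from the data.

The second is a different measurement. Their matrix is a coordinate projection and their noise level $\Theta(1/\log^2d)$ tends to zero. Constant noise erases the information that makes their instance hard.

The third is a better exponent. Under exponential hardness their lower bound is $2^{\Omega(m)}$, while their upper bound on the same instance is $2^{O(m\log\log d)}$.

We show that none of these hopes leads to a general algorithm. **The worst-case cost of posterior sampling is governed by the Shannon capacity of the measurement, and hardness persists when the scores are accurate everywhere.**

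**Precise statements.** Logarithms are natural and constants are rational. Call a prior *normalized* if $\mathbb E[xx^\top]\preceq I$. We use the notion of score accuracy from [GJP+24], together with a pointwise one.

**Definition 1.1 (Well-Modeled [GJP+24]).** A normalized prior is *$C$-well-modeled* if, for each $\sigma\in[d^{-C},d^C]$, some ReLU network $\hat s_\sigma$ of size and weights $\mathrm{poly}(d)$ satisfies $\mathbb E_{p^\sigma}\|\hat s_\sigma-s_\sigma\|^2<1/(d^C\sigma^2)$.

**Definition 1.2 (Pointwise-Modeled).** A family of priors with $\mathrm{poly}(d)$-bit descriptions is *pointwise-modeled with error $\zeta$* if a polynomial-time algorithm, given the description and any rational $x\in\mathbb R^d$ and $\sigma>0$, returns $\hat s$ with $\|\hat s-s_\sigma(x)\|\le\zeta/\sigma^2$.

Equivalently, the denoiser $g_\sigma(x)=x+\sigma^2s_\sigma(x)$ is computable to error $\zeta$ for all $x$ and $\sigma$.

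**Definition 1.3 (Average Posterior Sampler).** An algorithm $\mathsf C$ is a *$(\tau,\delta)$-average sampler* if there is a joint law of $(x,y,\hat x)$ in which $(x,y)$ follows the prior and the measurement, $\hat x$ given $y$ is distributed as $\mathsf C(y)$, and $\Pr[\|x-\hat x\|>\tau]\le\delta$.

A $(\tau,\delta)$-posterior sampler in the sense of [GJP+24] is a $(\tau,2\delta)$-average sampler, so our lower bounds apply to it. In all our lower bounds the sampler receives the full description of the prior.

**Definition 1.4 (Measurement Sequence and Capacity).** For a constant $C\ge1$, a *measurement sequence* consists of rational $A\in\mathbb R^{m\times d}$ and $\beta\ge d^{-C}$, computable from $d$ in $\mathrm{poly}(d)$ time, with $m\le d/2$ and $\|A\|\le1$. Put
$$K_\delta=\tfrac12\log\det\Big(I+\frac{AA^\top}{\delta\beta^2}\Big),\qquad K=K_1 .$$

The number $K$ is the largest mutual information between $x$ and $y$ over normalized priors, and $K\le K_\delta\le K/\delta$. If $A$ has orthonormal rows, as in inpainting, then $K_\delta=\frac m2\log(1+\frac1{\delta\beta^2})$.

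The benchmark is rejection sampling with a suitable threshold.

**Theorem 1.5 (Upper Bound).** Fix $C\ge1$ and $\delta,\varepsilon\in(0,1)$. There is a constant $C'$ such that, for every measurement sequence, all large $d$, and every normalized $C'$-well-modeled prior, Algorithm 1 is a $(d^{-C},\delta)$-average sampler with running time $\mathrm{poly}(d)\,e^{(1+\varepsilon)K_\delta}$.

So $K=O(\log d)$ is easy. Our main result is that any polynomial amount of capacity is hard.

**Theorem 1.6 (Lower Bound).** Assume one-way functions exist. Fix $C\ge1$ and $\gamma,\delta\in(0,1)$. For every measurement sequence with $K\ge d^\gamma$, there are normalized priors $p_d$ on $\mathbb R^d$ such that:

1. they are $C$-well-modeled, and pointwise-modeled with error $2^{-d^{\gamma/6}}$;
2. each polynomial-time algorithm fails to be a $(\sqrt d/20,\delta)$-average sampler for $p_d$, for all large $d$.

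This implies [GJP+24, Theorem 1.8]; the case $m>d/2$ there follows by appending zero rows. For $m\ge d^{0.01}$ the two results compare as follows.

| | [GJP+24] | Theorem 1.6 |
|---|---|---|
| Matrix | one coordinate projection | any with $m\le d/2$, $K\ge d^\gamma$ |
| Noise, for inpainting | $\Theta(1/\log^2d)$ | up to $m^{1/2-\Omega(1)}$ |
| Score error | $1/\mathrm{poly}(d)$, in $L^2$ | $2^{-d^{\Omega(1)}}/\sigma^2$, for all $x,\sigma$ |
| Sampler's radius | $1/10$ | $\sqrt d/20$ |
| Sampler's error | $1/10$ | any constant below $1$ |

The noise exponent $1/2$ is optimal by Theorem 1.5. The order of the radius is optimal because outputting $0$ achieves radius $\sqrt{d/\delta}$.

For the exponent, call a length-preserving polynomial-time function *$\alpha$-hard* if every randomized algorithm running in time $2^{\alpha n}$ inverts it on uniform $n$-bit inputs with probability $o(1)$. The exponential assumption of [GJP+24] gives such a function for some $\alpha>0$. Hash functions are designed with the aim of achieving every $\alpha<1$.

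**Theorem 1.7 (Lower Bound: Sharp Exponent).** Assume an $\alpha$-hard function exists. Fix $C\ge1$ and $\delta,\varepsilon\in(0,1)$. There is $c>0$ with the following property. For every measurement sequence with $K/\log d\to\infty$, there are normalized $C$-well-modeled priors on which $(c\sqrt d,\delta)$-average sampling needs, for all large $d$, time at least

- (a) $e^{(1-\varepsilon)\alpha K_\delta}$, if $m+K_\delta\le cd$;
- (b) $e^{c\alpha\min(K_\delta,d)}$, in general.

If $K_\delta(m+K_\delta)\le d$, the priors in (a) are also pointwise-modeled with error $d^{-C}$.

For inpainting at the noise level of [GJP+24], we have $K_\delta=\Theta(m\log\log d)$. The $\log\log d$ in their upper bound is therefore necessary whenever $m\le d/\log\log d$. At constant noise, our upper and lower bounds have exponent $\Theta(m)$ for all $\log d\ll m\le d/2$. If $\alpha$ can be taken arbitrarily close to $1$, part (a) matches Theorem 1.5 including the constant in the exponent, for each $A$, $\beta$ and $\delta$ separately.

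## 2 Related Work

**Cryptographic lower bounds.** The closest work is [GJP+24], and we keep its architecture. A seed sits in unobserved coordinates, and its image under a one-way function sits in observed ones. At each smoothing level, either the seed can be read or the image is invisible. We replace the encoding of the image, add mixture components that control the score everywhere, and give a different analysis.

**Hardness with exact scores.** Bruna and Han [BH24] observe that Ising models are posteriors of the uniform prior on the hypercube. Moitra, Risteski and Rohatgi [MRR26] prove NP-hardness for rank-one quadratic tilts of that prior with exponentially large entries. The scores there are exact, but the matrix and the observation are both adversarial. Here the matrix is prescribed and $y$ is drawn from the model. Product priors also give average-case hardness for special matrices, under specific assumptions such as subset sum. Our reduction starts from any one-way function.

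**Algorithms and query bounds.** Efficient posterior samplers are known for log-concave priors [XGP25] and for weaker notions of accuracy [PRSS25]. The relation between divergence and the cost of importance or rejection sampling is well understood [CD18, BP23], and Theorem 1.5 is an application of that method. Random codebooks appear in query lower bounds for *unconditional* sampling [XP26, CCC+26], in the latter mixed with a reference distribution. Those codebooks can be exponentially large and are hidden behind an oracle. Ours have polynomial size and are given to the sampler.

**Borrowed tools.** We use wiretap coding [Wyn75, LH78], threshold decoding [Sha57], inner codes small enough to enumerate [For66], and the syndrome construction of secure sketches [DORS08]. Adding a mixture component to bound a density ratio is the idea of defensive importance sampling [Hes95].

## 3 Proof Overview – Lower Bound

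A polynomial-time function $f$ is *one-way* if every randomized polynomial-time algorithm, given the image of a uniform input, finds a preimage with negligible probability. We may assume that $f$ preserves length [Gol01, §2.2.3]. Full proofs for this section are in Appendices A–D.

**An initial attempt.** The prior of [GJP+24] stores a seed in the signs of the unobserved coordinates. It stores each bit of the image in the phase of a fine grid in one observed coordinate. Set the unobserved coordinates to $0$, and the observed ones to a slightly noisy encoding of $z$. All seeds are equally close to this point, so the score there points toward the average preimage of $z$. For injective $f$ it reveals the preimage. Such a prior cannot be pointwise-modeled with inverse-polynomial error. It also carries one bit per measurement, whatever the capacity is.

### 3.1 Lower Bound Instance

We group the singular directions of $A$ into blocks, each with capacity slightly above $\log q$, where $q$ is a large polynomial in $d$. In each block, a symbol of $\mathbb F_q$ is represented by a cloud of about $q^\theta$ random Gaussian points, for a small constant $\theta$. The measurement identifies the cloud. Above a smoothing level $\sigma_0$, all clouds look alike. Splitting each symbol into $D$ additive shares raises the remaining difference to the power $D$.

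The seed $u\in\mathbb F_q^L$ is written symbol by symbol in $\ker A$, and a message $\Phi(u)$ is written in the clouds. Call the resulting law $P$. Up to scaling, the prior is
$$p=\omega P+\tfrac1dQ_1+\tfrac1dQ_2+\big(1-\omega-\tfrac2d\big)[0],\tag{1}$$
where $[v]$ is the point mass at $v$. The weight $\omega$ is slightly above $\delta$. A sampler therefore cannot ignore $P$, yet $P$ may use power almost $1/\delta$. The two *floors* $Q_1,Q_2$ are products over groups of coordinates and do not depend on $f$.

### 3.2 Posterior Sampling Implies Inversion

The message contains a value of $f$ and a short Reed–Solomon syndrome of the seed. The syndrome is independent of the input to $f$, so an inverter can simulate $y$. A point within $c\sqrt d$ of a posterior sample gives most symbols of a valid seed, and the syndrome corrects the rest.

### 3.3 Pointwise Approximation of Lower Bound Score

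It suffices to approximate the density $p^\sigma$ multiplicatively, since finite differences then give the score. We do not approximate $P^\sigma$ multiplicatively. We approximate it with an additive error that is everywhere a tiny multiple of a smoothed floor.

For large $\sigma$, we treat the message as independent of the seed. Level sets of the Gaussian kernel are balls, so the Vapnik–Chervonenkis inequality compares the smoothed clouds at all points at once. The error is dominated by $Q_1$, which contains *dilated* codewords.

For small $\sigma$, we keep only the nearest seed. The neglected seeds are dominated by $Q_2$, which contains the *midpoints* of all pairs of seeds. This is what defeats the query in the initial attempt.

### 3.4 Putting it all Together

Both lower bounds follow from one unconditional reduction. Write $a_1\ge a_2\ge\cdots$ for the singular values of $A$.

**Theorem 3.1 (Reduction).** Fix $C\ge1$ and $\delta,\varepsilon\in(0,1)$. There are $C_0,c_0>0$ such that the following holds for every measurement sequence and all large $d$. Suppose that positive integers $k\le m$, $D$, $n$ and a number $H$ satisfy
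$$C_0D\log d\le H\le\sum_{r\le k}\tfrac12\log\Big(1+\frac{a_r^2}{\delta\beta^2}\Big),\qquad C_0(k+H)\le d,\qquad n\log2\le\frac{(1-\varepsilon)H}{D}.$$
Given a circuit $f:\{0,1\}^n\to\{0,1\}^n$ of size $\mathrm{poly}(d)$, a randomized $\mathrm{poly}(d)$-time algorithm outputs the description of a prior. With probability $1-o(1)$:

1. The prior is normalized and $C$-well-modeled.
2. If $H(k+H)\le d$, it is pointwise-modeled with error $d^{-CD}$.
3. One call to any $(\sqrt{\varepsilon d/200},\delta)$-average sampler for it, plus $\mathrm{poly}(d)$ time, inverts $f$ with probability at least $c_0$.

Theorem 1.6 takes $D$ to be a small power of $d$. Theorem 1.7 takes $D=1$.

## 4 Proof Overview – Upper Bound

Let $\delta_2=\delta/(1+\varepsilon/3)$ and $K'=K_{\delta_2}$. Let $R$ be the density of $\mathcal N(0,\beta^2I+AA^\top/\delta_2)$, and let $T=\exp(K'+\sqrt{K'\log d})$. Throughout, $w_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$.

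> **Algorithm 1.** On input $y$, repeat at most $J=\lceil dT\rceil$ times: draw $x'$ from the unconditional diffusion sampler, and return it with probability $\min\{1,\,w_\beta(y-Ax')/(TR(y))\}$. If every draw is rejected, return $0$.

**Correctness.** Outside an event of probability below $\delta$, the signal has power at most $1/\delta_2$ in the measured directions. In that case the likelihood ratio against $R$ rarely exceeds $T$, so the truncation loses little.

**Diffusion as unconditional sampler.** We analyze the algorithm with the diffusion sampler's own output law as the prior, and pass to the true prior once at the end. The sampler's error thus does not accumulate over the $J$ draws. Appendix E has the proof.

## 5 Conclusion and Future Work

For a measurement with a large kernel and polynomial capacity, no efficient posterior sampler works for all priors, even with scores that are exponentially accurate everywhere. Under optimal one-way functions, and in the range of Theorem 1.7(a), rejection sampling has the best possible exponent.

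Two questions remain. Our sharp exponent comes with pointwise accuracy only when $K_\delta(m+K_\delta)\le d$; beyond that range we prove $L^2$ accuracy. Also, our scores are computable to $d^{\Omega(1)}$ digits. We do not know whether arbitrary one-way functions give hard priors whose scores are computable to any requested precision.

## Appendix A. Lower Bound Instance

Appendices A–C work under the hypotheses of Theorem 3.1, with $C$ rounded up to an integer and $d$ large. For a measure $\mu$, write $\mu^\sigma$ for the density $\mu*w_\sigma$.

### A.1 Parameters

Fix the constants
$$\theta=\varepsilon/12,\qquad \Gamma=\lceil100C/\theta^2\rceil,\qquad C_0=2^{20}\Gamma/\theta^3,\qquad\lambda=32/\theta .$$
Choose $\delta<\omega<\omega'<\min\{1,(1+\theta)\delta\}$ with $\omega$ and $\sqrt{\omega'}$ rational. Let $q$ be the power of two in $[d^\Gamma,2d^\Gamma)$, so that $q^\theta\ge d^{1200C}$. Put
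$$B=\log q,\quad M=\lceil q^\theta\rceil,\quad W=\frac{k+H}H,\quad\sigma_0^2=\frac{2^{10}W}{\theta^3},\quad\zeta=d^{-24CD},$$
$$N=\frac H{DB},\quad L=\lfloor(1-7\theta)N\rfloor,\quad t=\lceil\theta N\rceil,\quad\ell=\Big\lfloor\frac d{2L}\Big\rfloor .$$
The hypotheses give $\theta N\ge1$, $L\le d/2$ and $\sigma_0^2\le d/2^{10}$. Hence $L-2t\ge(1-9\theta)N-3\ge(1-\varepsilon)N$, so $L-2t$ symbols of $\mathbb F_q$ hold at least $n$ bits. Also $\ell\ge d/(4L)\ge dDB/(4H)\ge16B$, and
$$\frac{\ell}{32\sigma_0^2}\ \ge\ \frac{\theta^3}{2^{17}}\cdot\frac d{k+H}\cdot DB\ \ge\ 8DB.\tag{2}$$

We construct $x\sim p$, and the final prior is the law of $x/\sqrt{\omega'}$. We work in the singular bases of $A$ and divide $y$ by $\beta$. The measurement becomes
$$y_r=\sqrt{\rho_r}\,x_r+\xi_r,\qquad \rho_r=\frac{a_r^2}{\omega'\beta^2},$$
with independent standard Gaussians $\xi_r$.

### A.2 The Message Part

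Let $\kappa_r=\frac12\log(1+\rho_r)$. Then $\kappa_r\le(C+1)\log d\le\theta B$, and concavity gives $\sum_{r\le k}\kappa_r\ge H/(1+\theta)$. Keep only those $r\le k$ with $\kappa_r\ge\theta H/k$. Their capacities sum to at least $(1-2\theta)H$.

Group them greedily into blocks with total capacity in $[(1+3\theta)B,(1+4\theta)B]$. The number of complete blocks is at least
$$\frac{(1-2\theta)H}{(1+4\theta)B}-1\ge(1-7\theta)\frac HB\ge LD .$$
Take $LD$ of them, indexed by $j=(i,h)\in[L]\times[D]$. Block $j$ has dimension $m_j\le2Bk/(\theta H)$.

For each block $j$ and symbol $z\in\mathbb F_q$, draw $M$ independent standard Gaussian vectors in $\mathbb R^{m_j}$. These vectors and their negatives are the *codewords* of $z$. Let $\nu_{j,z}$ be uniform on them, and put $\bar\nu_j=q^{-1}\sum_z\nu_{j,z}$. Define
$$\Psi_{i,z}=\mathbb E\bigotimes_{h=1}^D\nu_{(i,h),z_h},\qquad\bar\Psi_i=\frac1q\sum_z\Psi_{i,z}=\bigotimes_{h=1}^D\bar\nu_{(i,h)},$$
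where the shares $z_1,\dots,z_D$ are uniform subject to $\sum_hz_h=z$. For $\mathbf z\in\mathbb F_q^L$, let $\Psi_{\mathbf z}=\bigotimes_i\Psi_{i,\mathbf z_i}$. Let $\bar\Psi=\bigotimes_i\bar\Psi_i$.

### A.3 The Seed Part

View $\mathbb F_q$ as a vector space over $\mathbb F_2$. Draw independent uniform linear functionals $\chi_1,\dots,\chi_\ell$, and put $b(z)=((-1)^{\chi_r(z)})_{r\le\ell}$. For $u\in\mathbb F_q^L$, let $b(u)=(b(u_1),\dots,b(u_L))$. Place this vector in the last $L\ell\le d/2$ coordinates, which lie in $\ker A$.

Write $x_U$ and $x_V$ for the seed and message coordinates. All other coordinates are zero. They contribute the same Gaussian factor to every smoothed density, and we omit it.

Split $u=(u',u'')$ with $u'\in\mathbb F_q^{L-2t}$. Let $u'\mapsto(u',\mathrm{par}(u'))$ be a systematic Reed–Solomon code of length $L$. It corrects $t$ errors in polynomial time. Let $F(u')\in\mathbb F_q^{L-2t}$ be $f$ applied to the first $n$ bits of $u'$, padded with zeros. The message is
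$$\Phi(u)=\big(F(u'),\ u''-\mathrm{par}(u')\big)\in\mathbb F_q^L .$$

### A.4 The Prior

Let $u,\tilde u$ be independent and uniform in $\mathbb F_q^L$. Let $G$ be the law of $b(u)$, and $G_{\rm mid}$ the law of $(b(u)+b(\tilde u))/2$. Let $\mu_j$ be the equal mixture of $[0]$ and the law of $\lambda c$ for $c\sim\bar\nu_j$. Put $\mathcal M_i=\bigotimes_h\mu_{(i,h)}$. Define $p$ by (1), with
$$P=\mathbb E_u\big([b(u)]\otimes\Psi_{\Phi(u)}\big),\qquad Q_1=G\otimes\bigotimes_{i=1}^L\frac{\bar\Psi_i+\mathcal M_i/d}{1+1/d},\qquad Q_2=G_{\rm mid}\otimes\bar\Psi .$$

**Lemma A.1.** With probability $1-o(1)$, all of the following hold.

1. Every codeword satisfies $\|c\|^2\le4WB/\theta$, and every $\nu_{j,z}$ has second moment at most $(1+1/d)I$.
2. For all $j$, $z$ and all closed balls $S$, we have $|\nu_{j,z}(S)-\bar\nu_j(S)|\le2M^{-1/3}$.
3. For uniform $z$, the vector $b(z)$ has mean $0$ and second moment $I$. For $z\ne z'$, we have $\|b(z)-b(z')\|^2\ge\ell$.

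*Proof.* (1) A standard Gaussian vector in $\mathbb R^{m_j}$ has norm above $\sqrt{m_j}+\sqrt{8B}$ with probability at most $q^{-4}$. A standard Gaussian $M\times m_j$ matrix has norm above $\sqrt M+\sqrt{m_j}+\sqrt{8B}$ with probability at most $q^{-4}$ [DS01]. There are at most $q^3$ events of each kind. Outside them, $\|c\|^2\le2m_j+16B\le4WB/\theta$, and the second moment bound follows from $M\ge d^{1200}$.

(2) For a class of sets of VC dimension at most $v$, the empirical measure of $M$ i.i.d. points deviates from their law by more than $\eta$ on some set with probability at most $8(M+1)^ve^{-M\eta^2/32}$ [DGL96, Chapters 12–13]. Balls in $\mathbb R^{m_j}$ have VC dimension at most $d+2$. Take $\eta=M^{-1/3}$ and a union bound over the at most $dq$ clouds. The deviation bound survives symmetrization, because the sampling law is symmetric. It also survives averaging over $z$. Now apply the triangle inequality.

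(3) The functionals are distinct and nonzero except with probability $\ell^2/q$, which gives the moments. For $z\ne0$, fewer than $\ell/4$ of the $\chi_r(z)$ equal $1$ with probability at most $e^{-\ell/8}\le q^{-2}$. A union bound and linearity give the distance. ∎

From now on we assume these events.

**Lemma A.2.** The law $p$ is supported in the ball of radius $d$, and the final prior is normalized.

*Proof.* Every atom has squared norm at most $d/2+LD\lambda^2\cdot4WB/\theta=O(d)$.

In each of $P,Q_1,Q_2$, the seed blocks are independent and centered, and the law is invariant under negating any one message block. So the second moment is block diagonal. It is at most $(1+1/d)I$ for $P$, and at most $2\lambda^2I$ for $Q_1$ and $Q_2$. Hence that of $p$ is at most $(\omega+O(1/d))I\preceq\omega'I$. ∎

**Precision.** To get a finite description, round the codewords symmetrically to multiples of $2^{-d}$. Use rational orthogonal bases (products of rational reflections) that diagonalize $A$ up to error $2^{-d}$. The prior is then specified *exactly* by $\mathrm{poly}(d)$ bits. Lemma A.1 still holds, since part 1 has slack and part 2 is distribution-free. Appendix C uses only Lemmas A.1 and A.2, so it applies to the rounded prior as written. In Appendix B, the law of $y$ given the seed and the codeword indices moves by $2^{-\Omega(d)}$ in total variation, which we suppress.

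## Appendix B. Lower Bound – Posterior Sampling Implies Inversion

**Lemma B.1.** With probability at least $1-1/d$ over the codewords, there is a map $\mathrm{Dec}$ such that $\Pr[\mathrm{Dec}(y)\ne\Phi(u)]\le1/d$ when $x\sim P$ has seed $u$.

*Proof.* Fix a block and its share, and average over the codewords. Let $\iota(c,y)$ be the log-ratio of the density of the block's output given input $c$ to the density of $\bigotimes_r\mathcal N(0,1+\rho_r)$. Decode to the unique symbol, if there is one, that has a codeword with $\iota(c,y)>(1+2\theta)B$.

The transmitted codeword is standard Gaussian. For it,
$$\iota=\sum_r\kappa_r+\frac12\sum_r\Big(\frac{y_r^2}{1+\rho_r}-\xi_r^2\Big).$$
The variables $y_r/\sqrt{1+\rho_r}$ and $\xi_r$ are standard Gaussians with correlation $(1+\rho_r)^{-1/2}$. Factoring the difference of squares shows that $\iota-\sum_r\kappa_r$ has the law of $Z=\sum_r\sqrt{v_r}\,\eta_r\eta_r'$. Here $v_r=\rho_r/(1+\rho_r)$, and the $\eta_r,\eta_r'$ are independent standard Gaussians.

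Since $v_r\le2\kappa_r$, we have $\sum_rv_r\le4B$. For $s=\theta/8$,
$$\Pr[Z\le-\theta B]\le e^{-s\theta B}\prod_r(1-s^2v_r)^{-1/2}\le e^{-s\theta B+4s^2B}=q^{-\theta^2/16}.$$

A codeword of another symbol is independent of $y$, so it has $\mathbb Ee^\iota=1$. It passes the threshold with probability at most $q^{-1-2\theta}$. There are at most $2qM\le4q^{1+\theta}$ such codewords.

The block is thus decoded wrongly with probability at most $q^{-\theta^2/16}+4q^{-\theta}\le d^{-3}$. Adding up the decoded shares recovers $\Phi(u)$ except with probability $d^{-2}$. Markov's inequality over the codewords finishes the proof. ∎

**Lemma B.2.** On the events of Lemmas A.1 and B.1, part 3 of Theorem 3.1 holds with $c_0=(\omega-\delta)^2/2$.

*Proof.* Let $\mathsf C$ be the sampler, with its output multiplied by $\sqrt{\omega'}$. It is a $(\tau,\delta)$-average sampler for $x\sim p$, with $\tau^2\le\varepsilon d/200\le\theta d/16$.

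Define $\mathrm{Rec}(\hat x,\mathbf z)$ as follows. Round each seed block of $\hat x$ to the nearest $b(z)$, obtaining $\hat u$. Subtract $(0,e)$, where $e$ is the last $2t$ symbols of $\mathbf z$. Run the Reed–Solomon decoder and output the first $n$ bits.

Suppose $x_U=b(u)$ and $\|\hat x-x\|\le\tau$. A wrongly rounded block has error at least $\sqrt\ell/2$. The number of such blocks is therefore at most $4\tau^2/\ell\le\theta L\le t$. So $\mathrm{Rec}(\hat x,\Phi(u))$ returns the first $n$ bits of $u'$.

Let $E$ be the event that $f$ maps $\mathrm{Rec}(\hat x,\mathrm{Dec}(y))$ to the first $n$ bits of $\mathrm{Dec}(y)$. This event depends only on $(y,\hat x)$. Extend the coupling in Definition 1.3 by drawing the mixture component and the seed from their conditional law given $(x,y)$. By the previous paragraph and Lemma B.1,
$$\Pr[\text{component }P\text{ and }E]\ge\omega-\delta-1/d .$$
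Put $\pi(y)=\Pr[\text{component }P\mid y]$ and $\varphi(y)=\Pr[E\mid y]$. The left side is at most $\mathbb E\min(\pi,\varphi)$. Therefore
$$\mathbb E[\pi\varphi]\ge\big(\mathbb E\min(\pi,\varphi)\big)^2\ge(\omega-\delta-1/d)^2 .$$

The inverter pads its challenge with zeros and appends $2t$ uniform symbols. The result $\mathbf z$ has the law of $\Phi(u)$. It draws $x_V\sim\Psi_{\mathbf z}$ and generates $y$, which does not depend on $x_U$. It outputs $\mathrm{Rec}(\mathsf C(y),\mathbf z)$.

This $y$ has the law of the measurement given component $P$. So $E$ has probability $\mathbb E[\pi\varphi]/\omega$, and $\mathrm{Dec}(y)=\mathbf z$ except with probability $1/d$. The inverter succeeds with probability at least $(\omega-\delta-1/d)^2-1/d\ge c_0$. ∎

## Appendix C. Lower Bound – Pointwise Approximation of Score

Let $\hat u(x)$ minimize $\|x_U-b(u)\|$; it can be found block by block. Define
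$$\widehat P(x)=\begin{cases}G^\sigma(x_U)\,\bar\Psi^\sigma(x_V),&\sigma\ge\sigma_0,\\[2pt] q^{-L}\,w_\sigma\big(x_U-b(\hat u)\big)\,\Psi^\sigma_{\Phi(\hat u)}(x_V),&\sigma<\sigma_0,\end{cases}$$
$$\hat p=\omega\widehat P+\tfrac1dQ_1^\sigma+\tfrac1dQ_2^\sigma+\big(1-\omega-\tfrac2d\big)w_\sigma .$$

Every block density here is a sum of polynomially many Gaussians. Computing $\Psi_{i,z}^\sigma$ takes $D-1$ convolutions over $(\mathbb F_q,+)$. All terms are positive. So, working with logarithms, we can compute $\log(\hat p/w_\sigma)$ to additive error $d\zeta$ in time polynomial in $d$ and the length of $(x,\sigma)$.

Call $x$ *accurate* if $|\hat p(x)-p^\sigma(x)|\le2d\zeta\,p^\sigma(x)$. Call $x$ *safe* if all points within distance $\sigma^2/d$ of it are accurate.

### C.1 Large Smoothing Level

**Lemma C.1.** For $\sigma\ge\sigma_0$ and all $j$, $z$ and $v\in\mathbb R^{m_j}$,
$$|\nu_{j,z}^\sigma(v)-\bar\nu_j^\sigma(v)|\le q^{-\theta/5}\mu_j^\sigma(v).$$

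*Proof.* For any $\nu$ we have $\nu^\sigma(v)=\int_0^\infty\nu\{c:w_\sigma(v-c)\ge s\}\,ds$, and these sets are balls. By Lemma A.1(2),
$$|\nu_{j,z}^\sigma(v)-\bar\nu_j^\sigma(v)|\le2M^{-1/3}\max_cw_\sigma(v-c),$$
where $c$ ranges over the $2qM\le q^2$ codewords of block $j$. Expanding the squares gives the identity
$$w_\sigma(v-c)=w_\sigma(v)^{1-1/\lambda}\;w_\sigma(v-\lambda c)^{1/\lambda}\;e^{(\lambda-1)\|c\|^2/(2\sigma^2)} .$$
By the definition of $\mu_j$, we have $w_\sigma(v)\le2\mu_j^\sigma(v)$ and $w_\sigma(v-\lambda c)\le2q^2\mu_j^\sigma(v)$. Also $q^{2/\lambda}=q^{\theta/16}$, and Lemma A.1(1) gives $\lambda\|c\|^2/(2\sigma_0^2)\le\theta B/16$. Hence $w_\sigma(v-c)\le2q^{\theta/8}\mu_j^\sigma(v)$. Finally, $4q^{\theta/8-\theta/3}\le q^{-\theta/5}$. ∎

**Lemma C.2.** If $\sigma\ge\sigma_0$, every point is accurate.

*Proof.* Write $\nu_{j,z}^\sigma=\bar\nu_j^\sigma+e_{j,z}$, so that $\sum_ze_{j,z}=0$. Expand the product defining $\Psi_{i,z}^\sigma$. Any proper subset of the shares is independent and uniform, so only the two extreme terms survive. By Lemma C.1,
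$$|\Psi_{i,z}^\sigma-\bar\Psi_i^\sigma|=\Big|\mathbb E\prod_he_{(i,h),z_h}\Big|\le q^{-\theta D/5}\mathcal M_i^\sigma\le\zeta^2\mathcal M_i^\sigma .$$
Now expand over $i$, using $\zeta^{2s}\le\zeta d^{-s}$ for $s\ge1$. For every $\mathbf z$,
$$|\Psi_{\mathbf z}^\sigma-\bar\Psi^\sigma|\le\prod_i(\bar\Psi_i^\sigma+\zeta^2\mathcal M_i^\sigma)-\prod_i\bar\Psi_i^\sigma\le\zeta\prod_i(\bar\Psi_i^\sigma+\mathcal M_i^\sigma/d).$$
Take $\mathbf z=\Phi(u)$, multiply by $w_\sigma(x_U-b(u))$, and average over $u$. This gives
$$|P^\sigma-\widehat P|\le\zeta(1+1/d)^LQ_1^\sigma\le2\zeta Q_1^\sigma\le2d\zeta\,p^\sigma.\qquad∎$$

### C.2 Small Smoothing Level

**Lemma C.3.** If $\sigma<\sigma_0$ and $H(k+H)\le d$, every point is accurate.

*Proof.* Let $u\ne\hat u$, so that $\|b(u)-b(\hat u)\|^2\ge\ell$. Since $b(\hat u)$ is nearest to $x_U$, the parallelogram law gives
$$w_\sigma(x_U-b(u))\le\sqrt{w_\sigma(x_U-b(u))\,w_\sigma(x_U-b(\hat u))}\le e^{-\ell/(8\sigma^2)}\,w_\sigma\Big(x_U-\frac{b(u)+b(\hat u)}2\Big).$$
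The last kernel, summed over $u$, is at most $q^{2L}G_{\rm mid}^\sigma(x_U)$. Also $q^{-L}\Psi_{\mathbf z}\le\bar\Psi$ for every $\mathbf z$. Therefore
$$0\le P^\sigma-\widehat P=q^{-L}\sum_{u\ne\hat u}w_\sigma(x_U-b(u))\,\Psi^\sigma_{\Phi(u)}(x_V)\le q^{2L}e^{-\ell/(8\sigma^2)}Q_2^\sigma .$$
Since $d/(k+H)\ge H$ and $B\to\infty$, inequality (2) gives $\ell/(32\sigma_0^2)\ge\max(H,8DB)$. As $H\ge LB$, it follows that $\ell/(8\sigma^2)\ge2LB+16DB$. The error is thus at most $q^{-16D}Q_2^\sigma\le d\zeta\,p^\sigma$. ∎

Without the extra condition on $d$, the same estimate is good at most points.

**Lemma C.4.** If $\sigma<\sigma_0$, then $x\sim p^\sigma$ is safe with probability at least $1-\zeta$.

*Proof.* Generate $x$ by choosing a component, then an atom, then Gaussian noise. Let $\mathcal B$ be the event that the component is $P$, with some seed $u$, and that for some $i$ and $z\ne u_i$ the noise in seed block $i$ has component at least $\sqrt\ell/4$ in the direction of $b(z)-b(u_i)$. By (2),
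$$\Pr[\mathcal B]\le Lq\,e^{-\ell/(32\sigma^2)}\le q^{2-8D}\le\zeta^2 .$$
So $\Pr[\mathcal B\mid x]\le\zeta$ with probability at least $1-\zeta$. Fix such an $x$, and let $\|x'-x\|\le\sigma^2/d$. Note that $\sigma^2/d<1/4$.

The quantity $1-\hat p(x')/p^\sigma(x')$ is the posterior probability, given observation $x'$, that the component is $P$ and the seed differs from $\hat u(x')$. Moving the observation from $x'$ to $x$ multiplies the unnormalized weight of an atom $a$ by $e^{\langle x-x',a\rangle/\sigma^2}\in[e^{-1},e]$, up to a common factor. So this probability is at most $e^2$ times the probability of the same event given $x$.

Given $x$, that event implies $\mathcal B$. Indeed, outside $\mathcal B$, the vector $x'_U-b(u)$ has component below $\sqrt\ell/2$ toward each competing codeword, so $\hat u(x')=u$. The relative error at $x'$ is therefore at most $e^2\zeta\le2d\zeta$. ∎

### C.3 From Densities to Scores and Networks

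**Lemma C.5.** There is a polynomial-time computable $\hat g_\sigma$, with values in $[-d,d]^d$, such that $\|\hat g_\sigma(x)-g_\sigma(x)\|\le d^{-9CD}$ whenever $x$ is within $\sigma^2/(2d)$ of a safe point.

*Proof.* Let
$$\Lambda(x)=\log\frac{p^\sigma(x)}{w_\sigma(x)}=\log\mathbb E_{a\sim p}\,e^{\langle x,a\rangle/\sigma^2-\|a\|^2/(2\sigma^2)} .$$
Then $\sigma^2\nabla\Lambda=g_\sigma$ is the posterior mean, and $\sigma^4\nabla^2\Lambda$ is the posterior covariance. By Lemma A.2, the latter lies between $0$ and $d^2I$. At accurate points, our computed value $\widehat\Lambda$ of $\log(\hat p/w_\sigma)$ is within $5d\zeta$ of $\Lambda$.

Put $\Delta=\sigma^2\sqrt\zeta\le\sigma^2/(2d)$. Let coordinate $r$ of $\hat g_\sigma(x)$ be $\sigma^2(\widehat\Lambda(x+\Delta\mathbf e_r)-\widehat\Lambda(x))/\Delta$, clipped to $[-d,d]$. Both evaluation points are accurate. By Taylor's theorem, the error in this coordinate is at most
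$$\frac{\Delta d^2}{2\sigma^2}+\frac{10d\zeta\sigma^2}{\Delta}\le d^2\sqrt\zeta .$$
The Euclidean error is at most $d^{5/2}\sqrt\zeta\le d^{-9CD}$. ∎

**Lemma C.6.** For each $\sigma\in[d^{-C-1},d^C]$, some ReLU network $\mathsf N$ of size and weights $\mathrm{poly}(d)$ satisfies $\mathbb E_{p^\sigma}\|\mathsf N-g_\sigma\|^2\le d^{-17C}$.

*Proof.* Let $\bar x$ be $x$ rounded to the grid of mesh $d^{-16C}$ in the box $[-d^{C+2},d^{C+2}]^d$. Each bit of the grid index of a coordinate is a step function with polynomially many steps. Replace each step by a linear ramp, which two ReLUs compute.

Each coordinate of $x\sim p^\sigma$ has density at most $1/\sigma$. So ramps of small enough inverse-polynomial width are hit with total probability at most $d^{-24C}$. The probability of leaving the box is also at most $d^{-24C}$.

On the grid, $\hat g_\sigma$ is computed by a Boolean circuit of polynomial size, with enough digits of $\sigma$ built in. Simulate its gates by $1-a$ and $\mathrm{ReLU}(a+a'-1)$. Combine the output bits linearly and clip to $[-d,d]^d$. This defines $\mathsf N$.

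Suppose $x$ is safe, inside the box, and off the ramps. Then $\mathsf N(x)=\hat g_\sigma(\bar x)$ and $\|\bar x-x\|\le d^{1/2-16C}\le\sigma^2/(2d)$. Since $g_\sigma$ is $(d^2/\sigma^2)$-Lipschitz, Lemma C.5 gives $\|\mathsf N(x)-g_\sigma(x)\|\le2d^{-9C}$.

By Lemmas C.2 and C.4, the remaining points have probability at most $3d^{-24C}$. The squared error there is at most $4d^3$. Adding the two contributions gives the claim. ∎

## Appendix D. Lower Bound – Putting it all Together

**Proof of Theorem 3.1.** Call the random construction *good* if the events of Lemmas A.1 and B.1 hold. This has probability $1-o(1)$. Normalization is Lemma A.2, and part 3 is Lemma B.2.

The denoiser of the final prior at level $\sigma$ is $g_{\sqrt{\omega'}\sigma}(\sqrt{\omega'}x)/\sqrt{\omega'}$. By Lemma C.6, for $\sigma\in[d^{-C},d^C]$ a network computes it with mean squared error at most $d^{-16C}$. Subtracting $x$ and dividing by $\sigma^2$ gives a score network with error at most $d^{-16C}/\sigma^4<1/(d^C\sigma^2)$. This proves part 1.

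If $H(k+H)\le d$, Lemmas C.2 and C.3 show that every point is safe at every level. Lemma C.5 then gives denoiser error at most $d^{-9CD}/\sqrt{\omega'}\le d^{-CD}$ everywhere. This proves part 2. ∎

**Proof of Theorem 1.6.** Apply Theorem 3.1 to a length-preserving one-way function, with
$$\varepsilon=\tfrac12,\qquad k=\lceil md^{-\gamma/2}\rceil,\qquad H=d^{\gamma/3},\qquad D=\lfloor d^{\gamma/6}\rfloor,\qquad n=n(d)=\lfloor d^{\gamma/6}/2\rfloor .$$
The top $k$ directions contribute at least $(k/m)K_\delta\ge d^{\gamma/2}$ to $K_\delta$. For large $d$, all hypotheses hold, including $H(k+H)\le d$. The radius is $\sqrt d/20$, and the pointwise error is $d^{-CD}\le2^{-d^{\gamma/6}}$.

Fix an algorithm $\mathsf C$ with a polynomial clock. Let $\pi_d(\mathsf C)$ be the probability that the construction is good and $\mathsf C$ is a $(\sqrt d/20,\delta)$-average sampler for it. On a challenge of length $n$, run the construction and the reduction for each of the polynomially many $d$ with $n(d)=n$. Output any answer that verifies. This takes polynomial time and succeeds with probability at least $c_0\pi_d(\mathsf C)$ for each such $d$. Hence $\pi_d(\mathsf C)\to0$.

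Enumerate the clocked algorithms as $\mathsf C_1,\mathsf C_2,\dots$. Choose $j(d)\to\infty$ slowly enough that $\sum_{i\le j(d)}\pi_d(\mathsf C_i)\le1/2$. For each large $d$, some good outcome defeats $\mathsf C_1,\dots,\mathsf C_{j(d)}$. Take it as $p_d$. ∎

**Proof of Theorem 1.7.** Apply Theorem 3.1 to an $\alpha$-hard function, with $D=1$ and with $\varepsilon/2$ in place of $\varepsilon$. Let $c=\min\{(1-\varepsilon)/(2C_0),\sqrt\varepsilon/20\}$.

For (a), take $k=m$ and $H=K_\delta$. For (b), take $k=\min\{m,\lfloor d/(2C_0)\rfloor\}$ and $H=\min(K_\delta,d)/(2C_0)$. This is allowed because $k/m\ge1/(2C_0)$. In both cases $H/\log d\to\infty$. Choose an efficiently computable integer $n(d)$ with
$$(1-\varepsilon/2)H-2\le n(d)\log2\le(1-\varepsilon/2)H .$$

Fix an algorithm clocked at $e^{(1-\varepsilon)\alpha H}=O(2^{(1-\varepsilon/2)\alpha n(d)})$ steps. On a challenge of length $n$, try every $d\le2^{\eta n}$ with $n(d)=n$. For a small enough constant $\eta>0$, the total time is $2^{(1-\varepsilon/2)\alpha n+O(\eta n)}\le2^{\alpha n}$. Since $\log d=o(n(d))$, every large $d$ is tried at length $n(d)$.

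So $\alpha$-hardness gives $\pi_d\to0$ for this algorithm, with $\pi_d$ defined as before at radius $c\sqrt d$. The same enumeration produces a single sequence of priors. The pointwise claim is part 2 of Theorem 3.1. ∎

## Appendix E. Upper Bound

We use the following guarantee for unconditional sampling.

**Theorem E.1 ([GJP+24, Theorem 1.4], based on [BBDD24]).** For every $C$ there is $C'$ such that, for a $C'$-well-modeled prior $p$, the discretized reverse diffusion runs in $\mathrm{poly}(d)$ time, and its output $x'$ can be coupled to $x\sim p$ with $\Pr[\|x-x'\|>d^{-C}]\le d^{-C}$.

**Proof of Theorem 1.5.** We may assume $A\ne0$. Apply Theorem E.1 with accuracy $\eta=d^{-C-1}$, and let $p'$ be the law of $x'$. Let $y'$ be a measurement of $x'$. Fix $\delta_1\in(\delta_2,\delta)$.

*The likelihood ratio.* In the singular bases, put $\rho_r=a_r^2/(\delta_2\beta^2)$, $v_r=\rho_r/(1+\rho_r)$, and $S=\sum_rv_r\le2K'$. By Markov's inequality, $\sum_rv_rx_r^2\le S/\delta_1$ except with probability $\delta_1$. If also $\|x-x'\|\le\eta$, then
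$$\Big(\sum_rv_rx_r'^2\Big)^{1/2}\le\sqrt S\,(\delta_1^{-1/2}+\eta)\le\sqrt{S/\delta_2}.$$
With $\xi$ the standardized measurement noise,
$$\log\frac{w_\beta(y'-Ax')}{R(y')}=K'+\frac12\sum_rv_r(\delta_2x_r'^2-\xi_r^2)+\sum_r\frac{\sqrt{\rho_r\delta_2}}{1+\rho_r}\,x_r'\xi_r .$$
Given such an $x'$, this has mean at most $K'$ and variance at most $S/2+S\le3K'$. By Chebyshev's inequality,
$$\Pr\big[w_\beta(y'-Ax')>TR(y')\big]\le\delta_1+\eta+3/\log d.\tag{3}$$

*Correctness for $p'$.* Let $r(y)$ be the acceptance probability of one round, and put
$$\Pi(dx,dy)=p'(dx)\,\min\{w_\beta(y-Ax),\,TR(y)\}\,dy .$$
The law of $(x',y')$ dominates $\Pi$, and by (3) the mass of $\Pi$ is at least $1-\delta_1-o(1)$. The $y$-marginal of $\Pi$ has density $TR(y)r(y)$. An accepted sample has law $\Pi(\cdot\mid y)$.

Write $\mathsf C$ for Algorithm 1. It follows that the laws of $(x',y')$ and $(\mathsf C(y'),y')$ both dominate $(1-(1-r(y))^J)\,\Pi$. The mass removed from $\Pi$ by this factor is
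$$T\int R\,r\,(1-r)^J\,dy\le T/J\le1/d .$$
So these two laws are within $\delta_1+o(1)$ in total variation.

*Passing to $p$.* When $\|x-x'\|\le\eta$, the measurements $y$ and $y'$ can be coupled to agree except with probability $\eta/\beta\le1/d$. Glue the couplings along
$$(x,y),\qquad(x',y'),\qquad(\mathsf C(y'),y'),\qquad(\mathsf C(y),y).$$
Outside an event of probability $\delta_1+o(1)\le\delta$, the first and last pairs have the same measurement, and their signals are within $\eta$. Their measurements have the same law overall, and hence also the same law on the exceptional event. We may therefore recouple on that event so that the measurements always agree. This is the joint law required by Definition 1.3.

*Running time.* Concavity gives $K'\le(1+\varepsilon/3)K_\delta$. Also $\sqrt{K'\log d}\le\varepsilon K'/3+(\log d)/\varepsilon$. Hence $J\le\mathrm{poly}(d)\,e^{(1+\varepsilon)K_\delta}$, and each round takes $\mathrm{poly}(d)$ time. ∎
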